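# A Short Convergence Proof for Recurrent Neural Networks Solving Constrained Least Absolute Deviation Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hu, Sun and Zhang introduced two recurrent neural networks for least absolute deviation (LAD) problems with equality, two-sided inequality and bound constraints. They proved that both networks are Lyapunov stable and globally convergent whenever the problem has a solution. This paper gives one short proof for both networks under the same assumption. The networks turn out to be a single system with the primal and dual variables exchanged. Once an equilibrium is moved to the origin, the output of every neuron lies between zero and its input, and a four-line calculation turns this fact into an estimate that yields stability and convergence. The dynamics are analyzed without convexity lemmas, variational inequalities or an invariance principle. The same calculation handles those authors' third network. For the first two, it also leads to exponential convergence, with constants depending on the data and the initial state.**

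***Index Terms*—Global convergence, least absolute deviation (LAD), Lur'e–Postnikov function, recurrent neural network, sector condition.**

## I. Introduction

The subject of this paper is the least absolute deviation (LAD) problem

$$\min\ \|Ax-b\|_1\quad\text{subject to}\quad Cx\in\Omega,\ x\in X. \tag{1}$$

Here $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $C\in\mathbb R^{r\times n}$ are arbitrary. The sets $X\subseteq\mathbb R^n$ and $\Omega\subseteq\mathbb R^r$ are *boxes*, that is, products of nonempty closed intervals. An interval may be unbounded or a single point, so one-sided inequalities and equalities are included. Such problems arise when a linear model is fitted to data containing outliers.

Hu, Sun and Zhang [1] designed two networks for (1), named NN-I and NN-II. Their main result [1, Theorems 3 and 4] is that each network is Lyapunov stable and converges to a solution from every initial state. The closest earlier work is that of Gao and Liao [2], who analyzed a network for convex quadratic minimax problems by means of a convex energy function. As noted in [1], a special case of NN-II is an instance of that network. Stability and convergence have since been established for related LAD and minimax models [3], [4].

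The proof in [1] takes the two networks in turn. For each, an auxiliary function is introduced, differentiated and shown to be convex. A Lyapunov function is built from it, and the derivative of that function is expanded and regrouped until six variational inequalities apply. This raises two questions. 1) Can one argument serve both networks? 2) Can the convex analysis and the expansions be avoided?

We answer both affirmatively, by two observations. First, if the dead-zone map $z\mapsto z+g_\Omega(-z)$ is treated as an activation function in place of the projection $g_\Omega$, the two networks have the same equations. Second, the outputs of the neurons can be expressed through the velocities of the states. The elementary inequality between inputs and outputs can then be integrated directly in time.

The tools are classical. Shifting an equilibrium to the origin, using a sector condition and integrating the nonlinearity belong to the Lur'e–Postnikov and Popov theory of absolute stability [5, Ch. 7]. Forti and Tesi [6] applied that theory to networks for linear and quadratic programming, and Li, Guo and Meng [7] recently used a shifted sector condition for another primal-dual network. The Lyapunov function that emerges below is, in different notation, that of [1], and the final passage from a subsequence to the whole trajectory is the standard one used there. Our contribution is the common form and the calculation that replaces the rest of the stability analysis.

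Section II derives the optimality conditions, and Section III puts the networks in their common form. Section IV proves the main theorem and compares the proof with the original. Section V covers special cases, including the third network of [1], and Section VI concludes.

As in [1], the only standing assumption is that (1) has a solution. The symbol $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm, and tuples such as $(y,z)$ denote stacked column vectors.

## II. Problem Formulation

For a box $B$, let $g_B$ be the map that clips each coordinate to the corresponding interval. Then

$$\xi=g_B(\xi-c)\iff \xi\text{ minimizes }\eta\mapsto c^T\eta\text{ over }B. \tag{2}$$

Indeed, both sides say that $\xi\in B$, that $\xi_i$ is the lower endpoint of its interval if $c_i>0$, and that it is the upper endpoint if $c_i<0$.

We use the multiplier rule for linear constraints [8, Sec. 5.2]. Let $\varphi:\mathbb R^N\to\mathbb R$ be convex, let $\Pi$ be a polyhedron, and let $H\xi^*=h$. Then $\xi^*$ minimizes $\varphi$ over $\{\xi\in\Pi:H\xi=h\}$ if and only if it minimizes $\varphi(\xi)+\mu^T(H\xi-h)$ over $\Pi$ for some $\mu$.

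Put $Y=[-1,1]^m$. The following conditions are those of [1, Theorem 1]. We prove them to keep the paper self-contained.

*Theorem 1:* A vector $x^*$ solves (1) exactly when, for some $y^*$ and $z^*$,

$$\begin{aligned}x^*&=g_X(x^*-A^Ty^*+C^Tz^*),\\ y^*&=g_Y(y^*+Ax^*-b),\\ Cx^*&=g_\Omega(Cx^*-z^*).\end{aligned} \tag{3}$$

*Proof:* Write (1) as the minimization of $\|e\|_1$ over $(x,e,s)\in X\times\mathbb R^m\times\Omega$ subject to $Ax-b=e$ and $s=Cx$. Put $e^*=Ax^*-b$. By the multiplier rule, $x^*$ is optimal if and only if, for some $y^*,z^*$, the point $(x^*,e^*,Cx^*)$ minimizes

$$(A^Ty^*-C^Tz^*)^Tx+\big(\|e\|_1-e^Ty^*\big)+s^Tz^*$$

over that product. The three terms are minimized separately. By (2), the first and third give the first and third equations of (3). The middle term is minimized at $e^*$ exactly when $y^*\in Y$ and $(e^*)^Ty^*=\|e^*\|_1$, that is, when $y^*$ maximizes $(e^*)^Ty$ over $Y$. By (2), this is the second equation. ■

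## III. Two Neural Network Models

### A. Models

The networks of [1] have state $(x,y,z)\in\mathbb R^{n+m+r}$, output $x$ and a gain $\lambda>0$. The first is

$$\textbf{NN-I:}\qquad \dot x=\lambda(\bar x-x),\quad \dot y=2\lambda(\bar y-y),\quad \dot z=2\lambda(\bar z-C\bar x),$$

$$\bar x=g_X(x-A^Ty+C^Tz),\quad \bar y=g_Y(y+A\bar x-b),\quad \bar z=g_\Omega(C\bar x-z).$$

The second is

$$\textbf{NN-II:}\qquad \dot x=2\lambda(\tilde x-x),\quad \dot y=\lambda(\tilde y-y),\quad \dot z=\lambda(\tilde z-Cx),$$

$$\tilde y=g_Y(y+Ax-b),\quad \tilde z=g_\Omega(Cx-z),\quad \tilde x=g_X\big(x-A^T\tilde y+C^T(z-Cx+\tilde z)\big).$$

By rescaling and shifting time, we take $\lambda=1$ and start at $t=0$.

### B. A Common Form

Call a map an *activation* if it acts coordinatewise and each coordinate function is nondecreasing and 1-Lipschitz. Set

$$v=(y,z),\qquad M=\begin{pmatrix}A\\-C\end{pmatrix},\qquad G(y,z)=\big(g_Y(y-b),\ z+g_\Omega(-z)\big).$$

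The coordinate functions of $g_X$ and $G$ are continuous and piecewise linear with slopes 0 or 1, so both maps are activations. Moreover,

$$G(v+Mx)=\big(g_Y(y+Ax-b),\ z-Cx+g_\Omega(Cx-z)\big). \tag{4}$$

Hence both networks have the form

$$\begin{aligned}\dot p&=\bar p-p,&\qquad \bar p&=P(p-K^Tq),\\ \dot q&=2(\bar q-q),&\qquad \bar q&=Q(q+K\bar p),\end{aligned} \tag{5}$$

with the following matrix $K$ and activations $P,Q$.

| | $p$ | $q$ | $K$ | $P$ | $Q$ | $\bar p$ | $\bar q$ |
|---|---|---|---|---|---|---|---|
| NN-I | $x$ | $v$ | $M$ | $g_X$ | $G$ | $\bar x$ | $(\bar y,\ z-C\bar x+\bar z)$ |
| NN-II | $v$ | $x$ | $-M^T$ | $G$ | $g_X$ | $(\tilde y,\ z-Cx+\tilde z)$ | $\tilde x$ |

In either case the equilibrium equations are $x=g_X(x-M^Tv)$ and $v=G(v+Mx)$. By (4), these are the conditions (3).

## IV. Stability Analysis

### A. Both Networks

Write $u=(p,q)$. The vector field of (5) is globally Lipschitz, so each initial state determines a unique continuously differentiable trajectory on $[0,\infty)$.

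*Lemma 1:* Let $K$ be any matrix, let $P,Q$ be activations, and put $\kappa=2+\|K\|^2$. For every equilibrium $u^*$ of (5), every trajectory, and all $t\ge s\ge0$,

$$\|u(t)-u^*\|^2+\int_s^t\|\dot u\|^2\,d\tau\ \le\ \kappa\,\|u(s)-u^*\|^2. \tag{6}$$

*Proof:* The difference $u-u^*$ satisfies (5) with the activations

$$P(\,\cdot+p^*-K^Tq^*)-p^*\qquad\text{and}\qquad Q(\,\cdot+q^*+Kp^*)-q^*,$$

which vanish at zero. So we may assume that $u^*=0$, $P(0)=0$ and $Q(0)=0$.

Now each $P_i(\theta)$ and $Q_j(\theta)$ lies between $0$ and $\theta$. Thus *output × (output − input)* is nonpositive in every coordinate. Sum these products, double the sum, and write $a=p-K^Tq$. This gives

$$\begin{aligned}
0&\ge 2\bar p^T(\dot p+K^Tq)+2\bar q^T\big(\tfrac12\dot q-K\bar p\big)\\
&=2\bar p^T\dot p+\bar q^T\dot q-\bar p^TK^T\dot q\\
&=\bar p^T\dot p+\bar q^T\dot q+P(a)^T\dot a\\
&=\|\dot p\|^2+\tfrac12\|\dot q\|^2+\frac{d}{dt}\Big[\tfrac12\|u\|^2+\sum_i\int_0^{a_i}P_i(\theta)\,d\theta\Big].
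\end{aligned} \tag{7}$$

The second line uses $2(\bar q-q)=\dot q$. The third uses $\bar p=P(a)$. The fourth uses $\bar p=p+\dot p$ and $\bar q=q+\frac12\dot q$.

Let $V$ be the expression in square brackets. By (7), $2\dot V+\|\dot u\|^2\le0$. The $i$th integral in $V$ lies between $0$ and $a_i^2/2$, and $\|a\|^2\le(1+\|K\|^2)\|u\|^2$. Therefore $\|u\|^2\le 2V\le\kappa\|u\|^2$. Integration from $s$ to $t$ gives (6). ■

The main result of [1] follows.

*Theorem 2:* Suppose that (1) has a solution. For both NN-I and NN-II, with any $\lambda>0$, every equilibrium is Lyapunov stable. From every initial state in $\mathbb R^{n+m+r}$, the trajectory converges to an equilibrium whose $x$-component solves (1).

*Proof:* Stability is immediate from (6). An equilibrium exists by Theorem 1, so (6) also shows that $u$ is bounded and $\int_0^\infty\|\dot u\|^2d\tau<\infty$. Hence there are times $t_k\to\infty$ such that $\dot u(t_k)\to0$ and $u(t_k)$ tends to some point $u^\dagger$. Since the vector field is continuous, $u^\dagger$ is an equilibrium. Applying (6) to it gives

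$$\sup_{t\ge t_k}\|u(t)-u^\dagger\|^2\le\kappa\|u(t_k)-u^\dagger\|^2\longrightarrow0.$$

Thus $u(t)\to u^\dagger$, and the $x$-component of $u^\dagger$ solves (1) by Theorem 1. ■

### B. Comparison With the Existing Proof

The proof of the main theorem is now complete, and nothing below is needed for it. The table shows what has become of each ingredient of the stability analysis in [1].

| In [1] | Here |
|---|---|
| Separate arguments for NN-I and NN-II | One argument for (5) |
| The projection inequality and the variational form of (3), giving six inequalities per network | An output lies between zero and its input |
| A quoted theorem on differentiating the squared distance to a convex set | The fundamental theorem of calculus |
| Two auxiliary functions, each with a gradient formula and a convexity lemma | $0\le\int_0^{a_i}P_i\le a_i^2/2$ |
| Two Lyapunov functions supplied in advance, with two long expansions of their derivatives | The calculation (7), which produces $V$ |

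The calculation also explains the gain 2 in the models. It makes the coupling terms add up to $-\bar p^TK^T\dot q$. One of the two copies of $\bar p^T\dot p$ completes this to an exact derivative, and the other supplies the damping of $p$.

One might hope to simplify further by using a quadratic Lyapunov function. This is impossible in general. Apply NN-I to the minimization of $|x|$ over $x\ge0$. The equilibria are $(0,y^*)$ with $0\le y^*\le1$. Suppose that a positive definite form

$$W=\alpha x^2+2\beta x(y-y^*)+\gamma(y-y^*)^2$$

is nonincreasing along all trajectories. For $0<y<1$ and $x<y$ the velocity is $(-x,0)$, so $\dot W=-2\alpha x^2-2\beta x(y-y^*)$. Taking $y\ne y^*$ and small $x$ of either sign forces $\beta=0$. For $y=-1$ and $x\ge1$ the velocity is $(1,4)$. Then $\dot W=2\alpha x-8\gamma(1+y^*)$, which is positive for large $x$, a contradiction.

### C. Convergence Rate

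Rates were examined only numerically in [1]. Estimate (6) yields a rate when combined with Hoffman's theorem [9]: for a solvable finite system of linear equations and inequalities, the distance from any point to the solution set is at most a fixed multiple of the norm of the violation at that point. This use of error bounds is standard; see [10] for its application to other primal-dual flows.

*Corollary 1:* Suppose that (1) has a solution. Each trajectory of NN-I or NN-II converges exponentially, with constants that may depend on the data and the initial state.

*Proof:* Let $F$ be the vector field and $U^*$ its zero set. Fix a closed ball containing the trajectory. The state space is covered by finitely many closed polyhedra on each of which $F$ is affine. On a polyhedron that meets $U^*$, Hoffman's theorem bounds $\operatorname{dist}(u,U^*)$ by a multiple of $\|F(u)\|$. On any other polyhedron, such a bound holds within the ball by compactness. Hence $\operatorname{dist}(u(t),U^*)\le c\|\dot u(t)\|$ for some $c>0$ and all $t$.

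Put $I(t)=\int_t^\infty\|\dot u\|^2d\tau$. By (6),

$$I(t)\le\kappa\operatorname{dist}(u(t),U^*)^2\le-\kappa c^2\dot I(t),$$

so $I(t)\le I(0)e^{-t/(\kappa c^2)}$. The Cauchy–Schwarz inequality on unit intervals gives $\|u(t)-u^\dagger\|\le\sum_{j\ge0}I(t+j)^{1/2}$, which decays exponentially. ■

## V. Special Cases

Several further networks are given in [1] for the problem

$$\min\ \|Ax-b\|_1\quad\text{subject to}\quad Cx=d,\ Ex\le f,\ x\in X. \tag{8}$$

This is (1) with $C$ and $E$ stacked and with the box $\{d\}\times(-\infty,f]$. Writing the corresponding multiplier as $(z,-w)$ turns NN-I and NN-II into the networks called NN-a and NN-b in [1]. Theorem 2 therefore covers them, as well as their reductions for bound-constrained and unconstrained problems.

The remaining network of [1] is

$$\textbf{NN-c:}\qquad \dot x=2\lambda(\hat x-x),\quad \dot y=\lambda(\tilde y-y),\quad \dot z=-2\lambda(C\hat x-d),\quad \dot w=\lambda(\tilde w-w),$$

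$$\tilde y=g_Y(y+Ax-b),\quad \tilde w=(w+Ex-f)^+,\quad \hat x=g_X(x-A^T\tilde y+C^Tz-E^T\tilde w),$$

where $(\cdot)^+$ is the coordinatewise positive part. Its convergence is proved in [1, Theorem 5] with a third auxiliary function and LaSalle's principle. Here it requires one more term in (7) and an integration by parts.

*Theorem 3:* Suppose that (8) has a solution. For any $\lambda>0$, every equilibrium of NN-c is Lyapunov stable, and every trajectory converges to an equilibrium whose $x$-component solves (8).

The proof is given in the Appendix.

## VI. Conclusion

The networks NN-I and NN-II of Hu, Sun and Zhang are two instances of the system (5). Whenever the LAD problem is solvable, their stability and global convergence follow from the single estimate (6), which comes from comparing the output of each neuron with its input. No rank condition, uniqueness of the solution or feasibility of the initial state is required. The same estimate gives exponential convergence of each trajectory of these two networks, and a small variation of it proves the convergence of NN-c.

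## Appendix

*Proof of Theorem 3:* Take $\lambda=1$. The vector field is again globally Lipschitz. For problem (8) with multiplier $(z,-w)$, the last condition in (3) reads $Cx=d$ and $Ex=\min(Ex+w,f)$. The latter equation is equivalent to $w=(w+Ex-f)^+$. Thus (3) describes exactly the equilibria of NN-c. By Theorem 1, equilibria exist and their $x$-components solve (8).

Set

$$p=(y,w),\quad q=x,\quad K=-\begin{pmatrix}A^T&E^T\end{pmatrix},\quad P(y,w)=\big(g_Y(y-b),(w-f)^+\big),\quad Q=g_X.$$

Then NN-c is (5) with $C^Tz$ added to the input of $Q$, together with the equation $\dot z=-2(C\bar q-d)$. Let $u=(p,q,z)$. Move any equilibrium to the origin as in Lemma 1, including $C^Tz^*$ in the shift of $Q$. Since $Cq^*=d$, the extra equation becomes $\dot z=-2C\bar q$.

The first line of (7) gains the term $-2\bar q^TC^Tz=z^T\dot z$. The last line therefore holds as written, with $\|u\|^2$ now including $\|z\|^2$. In the shifted coordinates we obtain

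$$\|u(t)\|^2+\int_s^t\big(\|\dot p\|^2+\|\dot q\|^2\big)\,d\tau\le\kappa\|u(s)\|^2. \tag{9}$$

This proves stability. It also shows that $u$, and hence $\dot u$, is bounded.

From $\dot z=-2Cq-C\dot q$ we get

$$\|\dot z\|^2=(2z-\dot z)^TC\dot q-\frac{d}{dt}\big(2z^TCq\big).$$

By (9) and the Cauchy–Schwarz inequality, $\int_0^t\|\dot q\|\,d\tau=O(\sqrt t)$. Integrating the last identity and using (9) therefore gives $\int_0^t\|\dot u\|^2d\tau=O(\sqrt t)$ as $t\to\infty$. So there are times $t_k\to\infty$ such that $\dot u(t_k)\to0$ and $u(t_k)$ converges, necessarily to an equilibrium $u^\dagger$. Estimate (9), centered at $u^\dagger$ and taken with $s=t_k$, shows that $u(t)\to u^\dagger$. ■
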